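\documentclass[]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\post}{\hat{\rho}_\lambda}
\newcommand{\Epost}{\mathbb{E}_{\theta\sim\hat{\rho}_\lambda}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{A direct proof of risk bounds for fully connected deep neural networks with Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mai (2025) established oracle inequalities for the Gibbs posterior over fully connected deep networks with Gaussian weights. We give a short, self-contained proof. Applying Jensen's inequality to the reciprocal of the normalizing constant reduces the regression theorem to one exponential moment involving two fixed networks. This bounds the expected posterior density pointwise, and a single integration gives the results in expectation and in probability. The proof uses no Kullback--Leibler divergence, variational formula, two-sided deviation bound or union bound. A short variant covers classification with logistic loss. The tuning parameters, architectures and rates are unchanged, and the factor in front of the approximation error becomes $2$ in all four inequalities, in place of $8/3$, $4$, $2$ and $3$.
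\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sc_intro}

Nearly minimax rates for deep neural networks were obtained for sparse architectures in \cite{schmidt} and for fully connected ones in \cite{kohler}. Bayesian and quasi-Bayesian theory has developed in the same order: see \cite{cherief,steffen} for sparse networks, and \cite{bieringer,kong} for fully connected ones. Shallow networks with Gaussian priors are studied in \cite{tinsi}.

Mai \cite{mai} considers the Gibbs posterior over fully connected deep networks with a Gaussian prior and a Lipschitz activation. The main result, Theorem~1 of \cite{mai}, bounds its excess regression risk by a multiple of the approximation error plus a term of order $n^{-2\beta/(2\beta+d)}\log^3 n$, both in expectation and with high probability. Theorem~2 of \cite{mai} is the counterpart for logistic loss. The tools of that paper are two forms of Bernstein's inequality and the Donsker--Varadhan formula.

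These tools belong to a well-established scheme \cite{catoni,alquierbiau,alquier}. A concise version for networks is given by Steffen and Trabs \cite[Section 4]{steffen}, with the same noise condition and tuning parameter as in \cite{mai}. One first bounds the deviations of the empirical excess risk in both directions. One bound passes from the risk of the posterior to an empirical quantity. The variational formula then replaces the posterior by a trial distribution, and the other bound passes back to the true risk. A union bound joins the two steps, after which the risk and the Kullback--Leibler divergence of the trial distribution are estimated. The recent general treatment of Wang and Yang \cite{wang} is also based on two-sided control.

In this paper we avoid the passage to the empirical risk and back. Let $r_n$ be the empirical risk, $\pi$ the prior, and $\pi_A$ the prior conditioned on a set $A$. Convexity of $y\mapsto 1/y$ shows that the Gibbs posterior $\post$ satisfies
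\begin{equation}
\label{eq_idea}
\frac{\dd\post}{\dd\pi}(\theta)
\le \frac{1}{\pi(A)}\,\E_{\theta'\sim\pi_A}\, e^{\lambda[r_n(\theta')-r_n(\theta)]}.
\end{equation}
Neither $\theta$ nor $\theta'$ depends on the sample, so the expectation of the exponential factorizes over the observations. For the squared loss, each factor is bounded by summing a geometric series. We take for $A$ a small cube containing the best parameter and integrate over $\theta$. This proves the regression theorem.

\textit{Related works and contribution}:
Restricting the normalizing constant to a neighbourhood and applying Jensen's inequality is a classical device in posterior contraction \cite[Lemma 8.1]{ggv}. It is also well known that local prior mass suffices for tempered posteriors \cite{walker,zhang,bpy,grunwald}. Nguyen, Westerhout and Arbel \cite{nguyen} apply this principle to shallow networks under Gaussian noise, passing through a R\'enyi divergence. Syring and Martin \cite{syring} obtain contraction rates by bounding the numerator and denominator of a Gibbs posterior separately, and our classification argument uses the same decomposition. Maurer \cite{maurer} also works with the explicit Gibbs density. Comparisons between pairs of predictors and the sample-averaged posterior both appear in \cite{catoni}. Our cube estimate is standard: it combines Lipschitz dependence on the weights, as in \cite{schmidt} and \cite[Lemma 8]{steffen}, with a lower bound for the prior density on a box, as in \cite{kong}.

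Our contribution is the observation that \eqref{eq_idea} and a single two-network estimate replace the whole PAC-Bayesian part of the regression proof. All ingredients are proved below, apart from Tonelli's theorem and the inequalities of Jensen, Markov and H\"older. We recover Theorems~1 and~2, Proposition~1 and Corollaries~1 and~2 of \cite{mai}. The further statement on misclassification risk, Theorem~3 of \cite{mai}, is not treated here.

\paragraph{Structure of the paper}
Section~\ref{sc_notation} describes the networks and the prior. The results are stated in Section~\ref{sc_regression} for regression and in Section~\ref{sc_classification} for classification. The proofs are in \ref{sc_proof}.

\section{Notations and definitions}
\label{sc_notation}

\subsection{Notations}

The symbol $\|\cdot\|_\infty$ stands for the maximum norm of a vector or the supremum norm of a function on $[0,1]^d$. The sample consists of $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ with $X\in[0,1]^d$. We write $\E$ for expectation over the data and $\E_{\theta\sim\rho}$ for integration over a parameter with law $\rho$. Given a loss $\ell$, the risk and empirical risk of a function $f$ are
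\[
R(f)=\E\,\ell(Y,f(X)),\qquad r_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).
\]

\subsection{Fully connected deep neural networks}

Fix a depth $L$ and a width $D\ge d$. Starting from $x^{(0)}=x$, set
\begin{align*}
x^{(j)}&=\phi(W_jx^{(j-1)}+b_j)\in\mathbb{R}^D, \qquad 1\le j<L,\\
f_\theta(x)=x^{(L)}&=\tau(W_Lx^{(L-1)}+b_L)\in\mathbb{R}.
\end{align*}
The activation $\phi$ acts on each coordinate. The output map $\tau$ may be, for instance, $\phi$ itself, the identity or a clipping map. The vector $\theta$ of weights and biases has $p\le T:=LD(D+1)$ entries. For $B\ge1$, put $\Theta_{L,D}=[-B,B]^p$.

The prior $\pi$ is either $\mathcal{N}(0,I_p)$ or this law conditioned on $\Theta_{L,D}$. The same proof covers both.

\begin{assume}
\label{as_net}
The maps $\phi$ and $\tau$ are $1$-Lipschitz, with $|\phi(0)|\le1$ and $|\tau(0)|\le1$. For some $C\ge1$, the true function satisfies $\|f_0\|_\infty\le C$, and $\|f_\theta\|_\infty\le C$ for every $\theta$ in the support of $\pi$.
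\end{assume}

\begin{remark}
This is Assumption~1 of \cite{mai} with its quantifiers made explicit. There the activation is $1$-Lipschitz with $|\phi(y)|\le|y|$, which forces $\phi(0)=0$. Our version also admits the sigmoid. The bound on $f_\theta$ holds automatically if $\tau$ takes values in $[-C,C]$. Remark~\ref{rm_priors} shows how it can instead be imposed through the prior.
\end{remark}

Abbreviate $R(\theta)=R(f_\theta)$ and $r_n(\theta)=r_n(f_\theta)$, and put
\[
\Ex(\theta)=R(\theta)-R(f_0),\qquad
\Ex^*=\min_{\theta\in\Theta_{L,D}}\Ex(\theta).
\]
For both losses below, the minimum is attained at some $\theta^*$ by continuity and compactness. The Gibbs posterior with parameter $\lambda>0$ is defined by
\begin{equation}
\label{eq_gibbs}
\frac{\dd\post}{\dd\pi}(\theta)
=\frac{e^{-\lambda r_n(\theta)}}{\E_{\theta'\sim\pi}\,e^{-\lambda r_n(\theta')}}.
\end{equation}
The architecture enters the remainder terms only through
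\[
\kappa_n:=T\big[L\log(3BD)+\log n+B^2/2+1\big].
\]

\section{Nonparametric regression}
\label{sc_regression}

\subsection{Problem setting}

Let $Y=f_0(X)+\epsilon$ with $\E(\epsilon\mid X)=0$, and let $\ell(y,u)=(y-u)^2$. Then $\Ex(\theta)=\E[(f_\theta(X)-f_0(X))^2]$. The design is uniform in \cite{mai}; here it may have any law on $[0,1]^d$.

\begin{assume}
\label{as_noise}
For some $\sigma,\varsigma>0$ and every integer $k\ge2$,
\[
\E(|\epsilon|^k\mid X)\le\frac{k!}{2}\sigma^2\varsigma^{k-2}.
\]
\end{assume}

\subsection{Excess risk bounds}

\begin{theorem}
\label{thm_reg}
Let Assumptions~\ref{as_net} and~\ref{as_noise} hold. Set
\[
C^*=16\big[C^2+\sigma^2+C\max(\varsigma,2C)\big],\qquad \lambda=n/C^*.
\]
Then, for every architecture,
\begin{equation}
\label{eq_reg_mean}
\E\,\Epost[\Ex(\theta)]\le 2\Ex^*+\frac{8C}{n}+\frac{3C^*\kappa_n}{2n}.
\end{equation}
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
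\begin{equation}
\label{eq_reg_prob}
\Epost[\Ex(\theta)]\le 2\Ex^*+\frac{8C}{n}+\frac{3C^*[\kappa_n+\log(1/\delta)]}{2n}.
\end{equation}
\end{theorem}

Substituting the two architectures of \cite{mai} gives its Theorem~1 and Proposition~1.

\begin{corollary}
\label{cor_reg}
In the setting of Theorem~\ref{thm_reg}, let $n\ge2$ and $\beta>0$, and consider either of the cases
\begin{align*}
\textup{(a)}\quad& L\asymp\log n,\quad D\asymp n^{\frac{d}{2(2\beta+d)}},
&\psi_n&=n^{-\frac{2\beta}{2\beta+d}}(\log n)^3;\\
\textup{(b)}\quad& L\asymp D\asymp (n/\log n)^{\frac{d}{4(2\beta+d)}},
&\psi_n&=(\log n/n)^{\frac{2\beta}{2\beta+d}}.
\end{align*}
Then
\[
\E\,\Epost[R(\theta)]-R(f_0)\le 2\min_{\theta\in\Theta_{L,D}}[R(\theta)-R(f_0)]+\mathcal{C}\psi_n,
\]
and, with probability at least $1-\delta$,
\[
\Epost[R(\theta)]-R(f_0)\le 2\min_{\theta\in\Theta_{L,D}}[R(\theta)-R(f_0)]
+\mathcal{C}\psi_n+\mathcal{C}\frac{\log(1/\delta)}{n}.
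\]
Once the constants implicit in $\asymp$ are fixed, $\mathcal{C}$ depends only on $B,C,\sigma,\varsigma$.
\end{corollary}

\begin{remark}
The factors in front of the minimum are $8/3$ and $4$ in \cite{mai}, at the same value of $\lambda$. Since $\Ex^*\ge0$, the bounds above imply those. Corollary~1 of \cite{mai} is the case $\Ex^*=0$. As in \cite{mai}, the approximation error remains on the right-hand side, so the proof requires no approximation theorem.
\end{remark}

\section{Results for binary classification}
\label{sc_classification}

\subsection{Setting}

Let $Y\in\{-1,1\}$ with $\mathbb{P}(Y=1\mid X)=(1+e^{-f_0(X)})^{-1}$, and let $\ell(y,u)=\log(1+e^{-yu})$. We keep the variance condition of \cite{mai}.

\begin{assume}
\label{as_bern}
There is $K>0$ such that, for every $\theta$ in the support of $\pi$,
\[
\E\big\{[\ell(Y,f_\theta(X))-\ell(Y,f_0(X))]^2\big\}\le K\,\Ex(\theta).
\]
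\end{assume}

\subsection{Excess risk bounds for logistic loss}

\begin{theorem}
\label{thm_cl}
Let Assumptions~\ref{as_net} and~\ref{as_bern} hold, and set $\lambda=n/\max(2K,C)$. Then, for every architecture,
\[
\E\,\Epost[\Ex(\theta)]\le 2\Ex^*+\frac2n+\frac{8\kappa_n}{5\lambda}.
\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Epost[\Ex(\theta)]\le 2\Ex^*+\frac2n+\frac{8[\kappa_n+3\log(1/\delta)]}{5\lambda}.
\]
\end{theorem}

\begin{corollary}
\label{cor_cl}
If $n\ge2$ and $L\asymp D\asymp(n/\log n)^{\frac{d}{4(\beta+d)}}$, the two right-hand sides in Theorem~\ref{thm_cl} are at most
\[
2\Ex^*+\mathcal{H}\psi_n
\qquad\text{and}\qquad
2\Ex^*+\mathcal{H}\psi_n+\mathcal{H}\frac{\log(1/\delta)}{n},
\]
where $\psi_n=(\log n/n)^{\frac{\beta}{\beta+d}}$. Once the constants implicit in $\asymp$ are fixed, $\mathcal{H}$ depends only on $B,C,K$.
\end{corollary}

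\begin{remark}
This contains Theorem~2 of \cite{mai}, where the factors in front of $\Ex^*$ are $2$ and $3$. The case $\Ex^*=0$ is Corollary~2 of that paper.
\end{remark}

\section{Conclusion}

The regression bounds of \cite{mai} follow from the prior mass of one cube, a comparison of two fixed networks, and the convexity of $y\mapsto1/y$. For logistic loss, the convex function $y\mapsto y^{-1/2}$ and H\"older's inequality give the corresponding bounds. The argument is short because it uses the explicit density \eqref{eq_gibbs}. For the same reason it does not cover variational approximations of the posterior, for which the usual PAC-Bayesian inequalities remain the appropriate tool.

\appendix
\section{Proof}
\label{sc_proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[One cube]
\label{lem_cube}
Under Assumption~\ref{as_net}, there is a cube $A\subset\Theta_{L,D}$ such that $\pi(A)\ge e^{-\kappa_n}$ and $\|f_\theta-f_{\theta^*}\|_\infty\le1/n$ for all $\theta\in A$.
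\end{lemma}

\begin{proof}
Put $h=n^{-1}(3BD)^{-L}\le 1$, and let $A$ be any axis-parallel cube of side $h$ with $\theta^*\in A\subset[-B,B]^p$. The standard normal density is at least $e^{-B^2/2-1}$ on $[-B,B]$, and conditioning on $\Theta_{L,D}$ can only increase the mass of $A$. Hence $\pi(A)\ge(he^{-B^2/2-1})^T=e^{-\kappa_n}$.

Fix $\theta\in A$ and an input $x\in[0,1]^d$. Mark with a star the quantities belonging to $\theta^*$, and set
\[
z_j=\max\big\{1,\ \|x_*^{(j)}\|_\infty,\ h^{-1}\|x^{(j)}-x_*^{(j)}\|_\infty\big\},
\]
so that $z_0=1$. Each row of a weight matrix has at most $D$ entries. Therefore $\|x_*^{(j)}\|_\infty\le1+BDz_{j-1}+B$, and
\begin{align*}
\|x^{(j)}-x_*^{(j)}\|_\infty
&\le\big\|W_j(x^{(j-1)}-x_*^{(j-1)})+(W_j-W_j^*)x_*^{(j-1)}+b_j-b_j^*\big\|_\infty\\
&\le h\,(BDz_{j-1}+Dz_{j-1}+1).
\end{align*}
Thus $z_j\le3BD\,z_{j-1}$, and $|f_\theta(x)-f_{\theta^*}(x)|\le hz_L\le1/n$.
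\end{proof}

\begin{lemma}[Two networks]
\label{lem_pair}
In the setting of Theorem~\ref{thm_reg}, all $\theta,\theta'$ in the support of $\pi$ satisfy
\[
\E\,e^{\lambda[r_n(\theta')-r_n(\theta)]}
\le\exp\Big\{\frac{2\lambda}{3}\big[2\Ex(\theta')-\Ex(\theta)\big]\Big\}.
\]
\end{lemma}

\begin{proof}
Put $t=\lambda/n=1/C^*$, $u=f_\theta(X)-f_0(X)$ and $v=f_{\theta'}(X)-f_0(X)$. The exponent on the left is a sum of $n$ independent copies of
\[
t[(\epsilon-v)^2-(\epsilon-u)^2]=a+s\epsilon,
\qquad a=t(v^2-u^2),\quad s=2t(u-v).
\]
Each of $|u|$, $|v|$ and $|u-v|$ is at most $2C$, so $|a|\le4tC^2$ and $|s|\le4tC$. The choice of $C^*$ gives $|a|+\varsigma|s|\le1/4$, and hence
\[
e^{-a}(1-\varsigma|s|)\ge(1-|a|)(1-\varsigma|s|)\ge3/4.
\]
Expand $e^{s\epsilon}$ in powers of $s$. The linear term has conditional mean zero, and Assumption~\ref{as_noise} bounds the higher terms by a geometric series. Using also $e^a\le1+a+a^2$, we get
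\[
\E(e^{a+s\epsilon}\mid X)
\le e^a\Big(1+\frac{\sigma^2s^2}{2(1-\varsigma|s|)}\Big)
\le1+a+a^2+\frac23\sigma^2s^2.
\]
Now $a^2\le4C^2t^2(u^2+v^2)$ and $s^2\le8t^2(u^2+v^2)$. Since $16t(C^2+\sigma^2)\le1$, it follows that
\[
\E(e^{a+s\epsilon}\mid X)\le1+t(v^2-u^2)+\frac t3(u^2+v^2)=1+\frac{2t}{3}(2v^2-u^2).
\]
Take expectations, noting that $\E u^2=\Ex(\theta)$ and $\E v^2=\Ex(\theta')$. Then use $1+y\le e^y$ and raise to the power $n$.
\end{proof}

\subsection{Proof for regression}

\begin{proof}[Proof of Theorem~\ref{thm_reg}]
Let $A$ be the cube of Lemma~\ref{lem_cube}, and let $\pi_A=\pi(\cdot\mid A)$. For $\theta'\in A$,
\[
\Ex(\theta')-\Ex^*
=\E\big[(f_{\theta'}-f_{\theta^*})(X)\,(f_{\theta'}+f_{\theta^*}-2f_0)(X)\big]\le4C/n.
\]
Restrict the denominator of \eqref{eq_gibbs} to $A$ and apply Jensen's inequality to $y\mapsto1/y$:
\[
\frac{\dd\post}{\dd\pi}(\theta)
\le\frac{e^{-\lambda r_n(\theta)}}{\pi(A)\,\E_{\theta'\sim\pi_A}e^{-\lambda r_n(\theta')}}
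\le e^{\kappa_n}\,\E_{\theta'\sim\pi_A}e^{\lambda[r_n(\theta')-r_n(\theta)]}.
\]
By Tonelli's theorem and Lemma~\ref{lem_pair}, every $\theta$ in the support of $\pi$ therefore satisfies
\[
\E\,\frac{\dd\post}{\dd\pi}(\theta)\le e^{-G(\theta)},
\qquad
G(\theta):=\frac{2\lambda}{3}\Big[\Ex(\theta)-2\Ex^*-\frac{8C}{n}\Big]-\kappa_n.
\]
Multiplying by $e^{G(\theta)}$ and integrating against $\pi$ gives $\E\,\Epost e^{G(\theta)}\le1$. By Jensen's inequality, the bounded random variable $S=\Epost[G(\theta)]$ satisfies $\E e^S\le1$. Consequently,
\begin{equation}
\label{eq_finish}
\E S\le0
\qquad\text{and}\qquad
\mathbb{P}\{S>\log(1/\delta)\}\le\delta,
\end{equation}
by the inequalities of Jensen and Markov. These are \eqref{eq_reg_mean} and \eqref{eq_reg_prob}.
\end{proof}

\subsection{Proof for classification}

\begin{proof}[Proof of Theorem~\ref{thm_cl}]
Put $t=\lambda/n$, so that $tC\le1$ and $tK\le1/2$. The variable $V=\ell(Y,f_\theta(X))-\ell(Y,f_0(X))$ satisfies
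\[
|V|\le\log(1+e^C)-\log(1+e^{-C})=C.
\]
Since $e^y\le1+y+\frac34y^2$ for $|y|\le1$, Assumption~\ref{as_bern} gives
\[
\E e^{qtV}\le1+t\big(q+\tfrac38q^2\big)\Ex(\theta),\qquad |q|\le1.
\]
Write $\Ex_n(\theta)=r_n(\theta)-r_n(f_0)$ and $\gamma=5\lambda/8$. Taking $q=-1$ and $q=1/2$, and using independence, we obtain
\begin{equation}
\label{eq_cl_moments}
\E e^{-\lambda\Ex_n(\theta)}\le e^{-\gamma\Ex(\theta)},
\qquad
\E e^{\lambda\Ex_n(\theta)/2}\le e^{\gamma\Ex(\theta)}.
\end{equation}

By \eqref{eq_gibbs}, $\Epost e^{\gamma\Ex(\theta)}=N/Z$, where
\[
N=\E_{\theta\sim\pi}e^{\gamma\Ex(\theta)-\lambda\Ex_n(\theta)},
\qquad
Z=\E_{\theta\sim\pi}e^{-\lambda\Ex_n(\theta)}.
\]
The first bound in \eqref{eq_cl_moments} gives $\E N\le1$. The loss is $1$-Lipschitz in its second argument, so $\Ex\le\Ex^*+1/n$ on the cube $A$ of Lemma~\ref{lem_cube}. Restrict $Z$ to $A$, apply Jensen's inequality to $y\mapsto y^{-1/2}$, and use the second bound:
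\[
\E Z^{-1/2}
\le\pi(A)^{-1/2}\,\E_{\theta\sim\pi_A}\E e^{\lambda\Ex_n(\theta)/2}
\le e^{\kappa_n/2+\gamma(\Ex^*+1/n)}.
\]
The inequalities of Jensen and H\"older now give
\begin{align*}
\E\exp\Big\{\frac\gamma3\Epost[\Ex(\theta)]\Big\}
&\le\E\big[(N/Z)^{1/3}\big]
\le(\E N)^{1/3}(\E Z^{-1/2})^{2/3}\\
&\le\exp\Big\{\frac{\kappa_n+2\gamma(\Ex^*+1/n)}{3}\Big\}.
\end{align*}
Thus $S=\frac\gamma3\big(\Epost[\Ex(\theta)]-2\Ex^*-2/n\big)-\kappa_n/3$ satisfies $\E e^S\le1$. Both claims follow as in \eqref{eq_finish}.
\end{proof}

\subsection{Proof of the rates}

\begin{proof}[Proof of Corollaries~\ref{cor_reg} and~\ref{cor_cl}]
In all three architectures, $D$ is at most a constant times $n$. Hence $\kappa_n\le c\,L^2D^2\log n$, where $c$ depends only on $B$ and the constants implicit in $\asymp$. In the three cases, $L^2D^2$ has order
\[
n^{\frac{d}{2\beta+d}}(\log n)^2,\qquad
(n/\log n)^{\frac{d}{2\beta+d}},\qquad
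(n/\log n)^{\frac{d}{\beta+d}},
\]
respectively. Multiplication by $(\log n)/n$ gives the stated $\psi_n$. The terms $8C/n$ and $2/n$ are absorbed because $\kappa_n\ge1$.
\end{proof}

\begin{remark}[Variants of the prior]
\label{rm_priors}
For coordinates with law $\mathcal{N}(0,\omega^2)$, the proofs are unchanged once $B^2/2$ in $\kappa_n$ is replaced by $B^2/(2\omega^2)+|\log\omega|$.

One may also enforce boundedness by conditioning the Gaussian law on $\Theta'=\{\theta\in\Theta_{L,D}:\|f_\theta\|_\infty\le C\}$ and choosing $\theta^*$ to minimize the risk over $\Theta'$. Suppose that $\tau$ is monotone with $\tau(0)=0$, as for the identity and the ReLU. Then $J=\{y:|\tau(y)|\le C\}$ is an interval containing $[-1,1]$. Put $M=(3BD)^L$ and $h=1/(nM)$. The recursion in Lemma~\ref{lem_cube}, applied with the identity as output map, shows that on $\Theta_{L,D}$ the argument of $\tau$ is bounded by $M$ and is $M$-Lipschitz in $\theta$ for the maximum norm. Multiply the last layer of $\theta^*$ by $1-h$, and take a cube $A\subset\Theta_{L,D}$ of side $h/M$ containing the resulting point. On $A$, the argument of $\tau$ lies in $(1-h)J+h[-1,1]\subset J$. Hence $A\subset\Theta'$, $\pi(A)\ge e^{-2\kappa_n}$, and $\|f_\theta-f_{\theta^*}\|_\infty\le2/n$ on $A$. Both theorems then hold with their remainder terms doubled.
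\end{remark}

\end{document}
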